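# Most Directed Interactions in a Sparse, Weakly Dependent Microbial Feedback Network with Random Rates Can Be Learned from O(log p) Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of one microbial taxon on another need not match the reverse effect, even in sign. Ising graphical models cannot express this asymmetry, and cross-sectional studies contain no time ordering from which to read it. We model presence and absence by a colonization and extinction process on $p$ taxa, and observe only independent draws from its stationary distribution. The unknown directed graph is assumed to be connected and of bounded degree, with every edge on a directed cycle of bounded length. The rates satisfy a Dobrushin-type weak dependence condition, and the parameters of different taxa are drawn independently with bounded densities.

We prove that $C\log p$ samples then suffice to recover the parent sets and directed interactions of all but any prescribed expected fraction of the taxa, in polynomial time. The constant $C$ does not depend on $p$ but is not explicit. The estimation error is of order $(\log p/n)^{1/2}$, and the order $\log p$ of the sample size is optimal. We also construct asymptotically normal two-sample statistics for directed interactions. They give asymptotic false discovery rate control when a positive fraction of the interactions change detectably.

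## 1 Introduction

A bacterium may feed on the products of a second one while inhibiting its growth. Studies of microbial networks ultimately aim at such directed effects and at how they change with a trait of the host. The data, however, often consist of one sample per host. The manuscript *Testing Differential Microbial Networks based on the Ising Graphical Models* (2017) treats such data by fitting an Ising model in each of two populations and testing for changed edges; see also Cai et al. (2019). Its interaction matrices are symmetric by construction. Whether co-occurrence says anything about the underlying ecological interactions is disputed (Blanchet et al., 2020).

This paper drops the symmetry and keeps the cross-sectional design. Let $x\in\{-1,1\}^p$ record which taxa are present, and let $x^r$ be $x$ with its $r$-th coordinate flipped. Let $G=(V,E)$ be a directed graph on $V=\{1,\ldots,p\}$ with parent sets $\mathrm{pa}(r)$. The community evolves as a Markov chain with generator

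$$Lf(x)=\sum_{r=1}^p c_r(x)\{f(x^r)-f(x)\},\tag{1}$$

where the rate $c_r(x)>0$ depends only on $x_r$ and $x_{\mathrm{pa}(r)}$. We observe $n$ independent draws from the stationary distribution $\pi$. We consider two models.

*Model I* is the kinetic Ising model with unknown turnover rates $\gamma_r$,

$$c_r(x)=\frac{\gamma_r}{2}\Big\{1-x_r\tanh\Big(h_r+\sum_{t\in \mathrm{pa}(r)}\theta_{rt}x_t\Big)\Big\}.\tag{2}$$

If $\theta_{rt}=\theta_{tr}$ for all pairs, then $\pi$ is an Ising distribution. Otherwise $\pi$ generally has no closed form, and node-wise logistic regression is misspecified.

*Model II* leaves the table of values of $c_r$ unrestricted, as in a continuous-time Bayesian network (Nodelman et al., 2002). In both models, the directed effect of $t$ on $r$ is

$$\theta_{rt}=-2^{-p}\sum_x x_rx_t\log c_r(x).\tag{3}$$

This agrees with (2) and does not depend on the unit of time.

Our main result is that $O(\log p)$ samples recover $\mathrm{pa}(r)$ and $(\theta_{rt})_t$ for most taxa $r$. This is the dependence on $p$ known for sparse symmetric models (Ravikumar et al., 2010). We need a connected graph of bounded degree whose edges lie on short directed cycles, weak dependence, and independent random parameters with bounded densities. We assume no eigenvalue, incoherence or faithfulness condition. Under the same assumptions we test the hypotheses

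$$H_{0,rt}:\theta_{rt,1}=\theta_{rt,2}\quad\text{against}\quad H_{1,rt}:\theta_{rt,1}\ne\theta_{rt,2}\tag{4}$$

for *ordered* pairs in two populations. False discovery rate control requires in addition that a positive fraction of the edges change detectably.

The closest earlier work on binary data is that of Dettmer et al. (2016) and Dettmer and Berg (2018). They infer asymmetric couplings from stationary samples and support their methods by expansions and simulations. For linear stochastic differential equations, Dettling et al. (2023) characterize global identifiability in the Gaussian case, and Dettling et al. (2024) prove support recovery under an irrepresentability condition. Recke and Hansen (2026) prove generic identifiability in the non-Gaussian case, with asymptotic normality in fixed dimension. Schwank and Drton (2026a,b) treat nonlinear diffusions on a given graph without 2-cycles. Results on learning from dynamics, such as Gaitonde et al. (2025), use trajectories. We know of no earlier guarantee with logarithmic sample size for nonreversible binary dynamics observed in a single stationary cross-section.

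Identifiability for each fixed $p$ would not give such a guarantee, since the inverse problem could become arbitrarily ill-conditioned as $p$ grows. Our main technical step is therefore local. We show that the stationarity equations of a bounded set of taxa generically determine their rates up to scale, even when the competing rates may depend on taxa whose own equations are not used.

### 1.1 Organization of the paper

Section 2 presents the estimator and its sample complexity. Section 3 treats two-sample multiple testing, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Recovery of Directed Networks

We first fix notation. For $T\subset V$, the symbol $X_T$ inside an expectation denotes the product $\prod_{t\in T}X_t$. For a vector $g$, we write $g(T)=\sum_{t\in T}g_t$. Distances in $G$ ignore directions unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm. An *out-tree* is a rooted tree with all edges directed away from the root.

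### 2.1 The estimation procedure

Applying the identity $\mathbb E\,Lf(X)=0$ to monomials gives

$$\mathbb E\Big[X_T\sum_{t\in T}c_t(X)\Big]=0,\qquad T\subset V.$$

A *window* consists of a set $B\subset V$ and candidate parent sets $A_t\subset V\setminus\{t\}$ for $t\in B$. The sets $A_t$ need not lie in $B$. Let $c'$ be the vector of all entries of real tables $c'_t$, $t\in B$, where $c'_t$ depends only on the coordinates in $\{t\}\cup A_t$. Define the matrix $\mathbf M$ of the window by

$$(\mathbf Mc')_T=\mathbb E\Big[X_T\sum_{t\in T}c'_t(X)\Big],\qquad T\subset B,\tag{5}$$

and let $\widehat{\mathbf M}$ be its sample version. If $\mathrm{pa}(t)\subset A_t$ for all $t\in B$, the true tables lie in $\ker\mathbf M$. The next theorem provides dynamics for which the kernel contains nothing else, up to scale.

**Theorem 2.1.** *For every integer $e\ge1$ there is an integer $K(e)$ with the following property. Take any finite out-tree with root $o$ and a directed path $P$ with $K(e)$ edges starting at $o$. Take any window on the vertices of the tree with $B=P\cup A_o$ and $|A_t|\le e$ for all $t\in B$. Then there are dynamics of the form (2) on the tree, with all rates arbitrarily close to $1/2$, for which $\dim\ker\mathbf M\le1$.*

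The length $K(e)$ depends neither on the size of the tree nor on the position of the candidate parents.

Set $K=K(2d)$ and $\bar K=K+1+2d$, where $d$ bounds the degrees. Under the assumptions of Section 2.2, all rates lie in an interval $[1/C_2,C_2]$ determined by the parameter bound $C_0$. Let $\lambda=C_3(\log p/n)^{1/2}$, where $C_3$ is a sufficiently large constant depending on $d$ and $C_0$.

---

**Algorithm 1** Recovery of directed interactions

1. Call a set $A\subset V\setminus\{r\}$ with $|A|\le d$ *admissible for $r$* if the following holds. For every $B\ni r$ with $|B|\le\bar K$, there are sets $A_t$ of size at most $d$ with $A_r=A$, and tables $c'$ with entries in $[1/C_2,C_2]$, such that $\|\widehat{\mathbf M}c'\|_\infty\le\lambda$. Let $\widehat{\mathrm{pa}}(r)$ be an admissible set of smallest size.

2. In the estimated graph, take the lexicographically first directed path $P$ with $K$ edges that ends at $r$. Let $o$ be its first vertex. Form the window with $B=P\cup\widehat{\mathrm{pa}}(o)$ and $A_t=\widehat{\mathrm{pa}}(t)$.

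3. Let $\hat c$ minimize $\|\widehat{\mathbf M}c'\|$ over unit vectors. Compute $\hat\theta_{rt}$ from (3) with $|\hat c_r|$ in place of $c_r$.

---

An output that is undefined is set to $\emptyset$ or zero.

**Remark 1.** For fixed $d$, Step 1 consists of polynomially many linear programs of bounded size. The algorithm is the same for both models. Estimating a generator from stationarity equations is an established idea (Hansen and Scheinkman, 1995). Null-vector estimators like Step 3 are used by Bairey et al. (2020) and Recke and Hansen (2026). What has to be proved is that these equations carry enough information.

### 2.2 Sample complexity

For $t\neq r$, put

$$I_{rt}=\max_x|c_r(x^t)-c_r(x)|,\qquad \Lambda_r=\min_x\{c_r(x)+c_r(x^r)\}.$$

Our weak dependence condition is

$$\sum_{t\ne r}I_{rt}\le\beta\Lambda_r\tag{6}$$

for a fixed $\beta\in(0,1)$. Fix $C_0>2$. The parameter $\vartheta_r$ of taxon $r$ ranges over a compact convex set $\Omega_r$ with nonempty interior:

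- In Model I, $\vartheta_r=(\gamma_r,h_r,(\theta_{rt})_{t\in\mathrm{pa}(r)})$, with $\gamma_r\in[1/C_0,C_0]$, $|h_r|\le C_0$ and $\sum_t|\theta_{rt}|\le\beta$. Then (6) holds, because $\Lambda_r=\gamma_r$ and $I_{rt}\le\gamma_r|\theta_{rt}|$.
- In Model II, $\vartheta_r$ is any table with entries in $[1/C_0,C_0]$ that satisfies (6).

We use two assumptions.

**(A1).** The graph $G$ is connected, each vertex has at most $d$ neighbors, and each edge lies on a directed cycle of length at most $\ell$.

**(A2).** The vectors $\vartheta_1,\ldots,\vartheta_p$ are independent, and $\vartheta_r$ has a Lebesgue density on $\Omega_r$ bounded by $C_1$.

With $\ell=2$, Assumption (A1) covers every connected undirected graph of bounded degree in which each edge carries two separate effects. Larger $\ell$ allows one-way effects inside feedback loops.

Assumption (A2) holds, for example, when arbitrary parameters receive small independent uniform perturbations that keep them in $\Omega_r$. This is the setting of smoothed analysis (Spielman and Teng, 2004). The parameters are drawn once and shared by all samples, and their densities are unknown.

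**Theorem 2.2.** *Suppose that (A1) and (A2) hold in Model I or Model II, and let $\eta\in(0,1)$. There are constants $C$ and $p_0$, depending only on $d,\ell,\beta,C_0,C_1$ and $\eta$, such that the following holds for $p\ge p_0$.*

*There is a set $\mathcal G\subset V$, determined by $G$ and the parameters, with $\mathrm{pr}(r\in\mathcal G)\ge1-\eta$ for every $r$. If $n\ge C\log p$, then conditionally on the parameters, with probability at least $1-1/p$,*

$$\widehat{\mathrm{pa}}(r)=\mathrm{pa}(r)\quad\text{and}\quad\max_{t\neq r}|\hat\theta_{rt}-\theta_{rt}|\le C\sqrt{\frac{\log p}{n}}\qquad\text{for all }r\in\mathcal G.$$

**Remark 2.** Some exclusion of special parameters is necessary. Consider (2) on a ring with $\gamma_r=1$, $h_r=0$, $\theta_{r,r-1}=\theta'$ and $\theta_{r,r+1}=\theta''$. Its stationary distribution depends only on $\theta'+\theta''$ (Godrèche and Bray, 2009), so no sample size separates the two directions.

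**Remark 3.** The proof of Theorem 2.1 continues the stationary moments to a negative turnover rate. There they have a pole for each of a large family of sets whose rates sum to zero. A subset-sum construction keeps these sets far apart, so that each pole gives a separate equation. Analyticity then transfers the conclusion to random parameters, uniformly over the rest of the network. Finally, a gap between distance scales lets us average out remote candidate parents.

### 2.3 Optimality

The logarithmic order cannot be reduced, even if only half of the parent sets are required.

**Theorem 2.3.** *Let $n\le\frac14\log_2p$, and assign any parameter distribution to each two-way cycle through all $p$ vertices. For every estimator, there is such a cycle on which the probability of recovering at least half of the parent sets is at most $2^{np+2p}/\lceil p/2\rceil!$. This bound tends to zero as $p\to\infty$.*

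## 3 Multiple Testing of Directed Interactions

Consider two populations with graphs $(V,E_k)$ and sample sizes $n_k$, $k=1,2$. Their parameters may depend on each other arbitrarily, and in particular many may coincide. Given the parameters, the two samples are independent.

Once its window is selected, $\hat\theta_{rt,k}$ is a function $\varphi(\hat m)$ of the sample moments of a bounded set of taxa. Let $\hat\sigma^2_{rt,k}=\nabla\varphi(\hat m)^\top\hat\Sigma\,\nabla\varphi(\hat m)$, where $\hat\Sigma$ is the sample covariance matrix of the corresponding monomials. For $t\notin\widehat{\mathrm{pa}}_k(r)$, both the estimate and its variance are zero. Define

$$W_{rt}=\frac{\hat\theta_{rt,1}-\hat\theta_{rt,2}}{\widehat{\mathrm{se}}_{rt}},\qquad \widehat{\mathrm{se}}_{rt}^2=\frac{\hat\sigma^2_{rt,1}}{n_1}+\frac{\hat\sigma^2_{rt,2}}{n_2},$$

with $W_{rt}=0$ if this is undefined. Write $\bar\Phi(\tau)=2\{1-\Phi(\tau)\}$ for the two-sided normal tail. The following is the procedure of Benjamini and Hochberg (1995), applied to the estimated edges.

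---

**Algorithm 2** Multiple testing at level $\alpha\in(0,1)$

1. Run Algorithm 1 on each sample. Let $\hat E$ be the union of the estimated edge sets, and let $R(\tau)$ count the edges $t\to r$ of $\hat E$ with $|W_{rt}|\ge\tau$.

2. Set $\hat\tau=\inf\{\tau\ge0:|\hat E|\bar\Phi(\tau)\le\alpha\max(R(\tau),1)\}$.

3. Reject $H_{0,rt}$ in (4) for the edges of $\hat E$ with $|W_{rt}|\ge\hat\tau$.

---

Let $q=|E_1\cup E_2|$, and let $q_0$ count the true nulls among these edges. The false discovery proportion FDP is the number of false rejections divided by $\max(R(\hat\tau),1)$. Probabilities below refer to both parameters and data.

**Theorem 3.1.** *Suppose that each population satisfies (A1) and (A2) with fixed constants. Let $p\to\infty$, $n_1\asymp n_2$ and $n_1/\log p\to\infty$.*

*(i) Along any deterministic sequence of edges $t\to r$ in $E_1\cup E_2$,*

$$W_{rt}-(\theta_{rt,1}-\theta_{rt,2})/\widehat{\mathrm{se}}_{rt}\to N(0,1)\quad\text{in distribution.}$$

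*(ii) Suppose also that, for some $\zeta>0$ and $a_p\to\infty$, with probability tending to one at least $\zeta p$ edges satisfy $|\theta_{rt,1}-\theta_{rt,2}|\ge a_pn_1^{-1/2}$. Then $\mathrm{FDP}-\alpha q_0/q\to0$ in probability, and hence $\limsup\mathbb E(\mathrm{FDP})\le\alpha$.*

**Remark 4.** The null hypothesis (4) leaves the fields $h_r$ and turnover rates $\gamma_r$ free to differ between populations. The test thus separates a change in the effect of $t$ on $r$ from changes in baseline prevalence and in the effect of $r$ on $t$.

## 4 Discussion

These results concern the dependence on $p$. The window length $K$ is very large, and the constant in Theorem 2.2 comes from a compactness argument. We therefore make no claim that Algorithm 1 is practical at present sample sizes, and we report no simulations.

The results also do not give exact recovery of every parent set. They do not cover strong dependence, acyclic graphs, unobserved taxa, or turnover rates constrained to be equal.

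## A Technical Details and Proofs

### A.1 Auxiliary Lemmas

The first lemma uses the standard coupling of spin systems (Liggett, 1985) and the perturbation series for stationary distributions (Schweitzer, 1968).

**Lemma A.1.** *Let $G$ have degrees at most $d$, let $\vartheta_r\in\Omega_r$ for all $r$, and fix an integer $w$. The following bounds depend only on $w,d,\beta,C_0$.*

*(a) If $U,U'\subset V$ have total size at most $w$ and distance at least $\rho$, their joint marginal under $\pi$ is within $\omega(\rho)$ of the product of their marginals in total variation. Here $\omega(\rho)\to0$ as $\rho\to\infty$.*

*(b) Let $|V_0|\le w$, and let $f$ depend only on coordinates in $V_0$, with $|f|\le1$. Fix the parameters outside $V_0$. Around each point of $\prod_{r\in V_0}\Omega_r$, the function $\pi(f)$ extends holomorphically to a complex ball of fixed radius, on which it is bounded by a fixed constant.*

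*Proof.* Put $\Delta_tf=\max_x|f(x^t)-f(x)|$ and $\|f\|_*=\sum_t\Delta_tf$. Couple two copies of the chain so that they flip together as often as possible where they agree, and independently elsewhere. The probabilities $y_r$ of disagreement at $r$ satisfy

$$\dot y_r\le\sum_{t\neq r}I_{rt}y_t-\Lambda_ry_r=:(\mathbf Jy)_r.$$

The matrix $\mathbf J$ has nonnegative off-diagonal entries. By (6), its row sums are at most $-c_*$, where $c_*=2(1-\beta)/C_2$. Starting the copies at $x$ and $x^t$ gives $\Delta_t(e^{\tau L}f)\le\sum_r\Delta_rf\,(e^{\tau\mathbf J})_{rt}$. Hence

$$\|e^{\tau L}f-\pi(f)\|_\infty\le\|e^{\tau L}f\|_*\le e^{-c_*\tau}\|f\|_*.\tag{7}$$

For (a), run the chain from a fixed state, using independent marked Poisson clocks of rate $C_2$. Let $k=\lfloor\rho/2\rfloor-1$. At time $\tau$, the states of $U$ and $U'$ are determined by the clocks in disjoint neighborhoods, unless some directed path of $k$ edges into $U\cup U'$ has clocks that ring in succession. This exception has probability at most $w(dC_2\tau)^k/k!$. Choose $\tau$ large using (7), and then $\rho$ large.

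For (b), let $\mathcal Rf=\int_0^\infty\{e^{\tau L}f-\pi(f)\}\,d\tau$. Then $-L\mathcal Rf=f-\pi(f)$ and $\|\mathcal Rf\|_*\le\|f\|_*/c_*$. Changing the rates in $V_0$ by complex amounts of size at most $\epsilon$ adds to $L$ an operator $D$. Each rate involves at most $d+1$ coordinates, so

$$\|DF\|_\infty+\|DF\|_*\le C\epsilon\|F\|_*\quad\text{for every }F.$$

If $L+D$ has positive rates and stationary distribution $\pi'$, then $\pi'(f)=\pi(f)+\pi'(D\mathcal Rf)$. For small $\epsilon$, iteration gives $\pi'(f)=\sum_{j\ge0}\pi((D\mathcal R)^jf)$. This series also converges geometrically for complex $D$, and the rates are holomorphic in the parameters. □

The second lemma supplies the turnover rates used for Theorem 2.1. Its covering argument is in the spirit of Lueker (1998).

**Lemma A.2.** *Fix positive integers $a,b$ and $k\ge2$. There is a constant $C_4$ such that, for every sufficiently large $N$, there are positive integers $Q$ and $\Gamma_0$, together with $N$ integer "main" weights in $(Q,3Q)$ and $aN$ integer "extra" weights in $(3Q,5Q)$, satisfying:*

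*(i) no nonempty signed sum of at most $k$ weights with distinct indices is zero;*

*(ii) $bQ<\Gamma_0\le C_4Q$;*

*(iii) for each integer $y$ with $|y-\Gamma_0|\le bQ$, the indicator vectors of the sets of main indices with total weight $y$ span $\mathbb R^N$.*

*Proof.* We choose the weights one at a time. To ensure (i), each must avoid at most $\{3(a+1)N\}^k$ forbidden values. Let $Q$ be eight times this number. Put $J=k+2$ and $b'=4b+8$. Among the main indices, reserve $b'+1$ disjoint blocks. Each block has $J$ groups of size $m=\lfloor N/\{(b'+1)J\}\rfloor$. Write a main weight as $2Q+z$, with *offset* $|z|<Q$.

We first arrange that, within each block, every number in $\mathcal I=\{0,\ldots,Q-1\}$ is a sum of offsets with one taken from each group. Let $Y\subset\mathcal I$ be a set of sums attained by the groups already filled, starting with $Y=\{0\}$. While filling the next group, let $U$ be the part of $\mathcal I$ not yet covered by the translates $Y+z$. We have

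$$\sum_{|z|<Q}|U\cap(Y+z)|=|U||Y|.$$

Forbidden offsets contribute at most $(Q/8)\min(|U|,|Y|)$. So, if $\max(|U|,|Y|)\ge Q/4$, some allowed offset covers at least $|U||Y|/(4Q)$ new points.

One group can therefore produce at least $\min(3Q/4,m|Y|/16)$ sums. For large $N$ we have $(m/16)^{k+1}\ge Q$, so $k+1$ groups produce at least $3Q/4$ sums. In the last group, each offset can cover a fraction at least $3/16$ of what remains. This covers $\mathcal I$, because $(13/16)^mQ<1$ for large $N$. Choose all remaining weights arbitrarily among the allowed values.

Set $\Gamma_0=2b'JQ+(b+3)Q$, which gives (ii). For block $j$ and $z\in\mathcal I$, fix a selection $H_j(z)$ with one index per group and total offset $z$. Selections from $b'$ blocks have weight $y$ when their offsets sum to

$$z_y=y-2b'JQ\in[3Q,(2b+3)Q].$$

Suppose that $\xi\in\mathbb R^N$ satisfies $\xi(H)=0$ whenever $H$ has weight $y$. Put $\phi_j(z)=\xi(H_j(z))$. Any offsets in two blocks can be completed to the total $z_y$ using $b'-2$ other blocks. Thus, for $j\ne j'$ and $0\le z,z'\le Q-2$,

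$$\phi_j(z+1)+\phi_{j'}(z')=\phi_j(z)+\phi_{j'}(z'+1).$$

All $\phi_j$ are therefore affine with a common slope $\chi$.

Given a main index $i$ of weight $g_i$, take $b'$ blocks that do not contain $i$. Compare a selection of total offset $z_y$ with the union of $\{i\}$ and a selection of total offset $z_y-g_i$. This gives $\xi_i=\chi g_i$. Then $\chi y=0$, so $\xi=0$. □

### A.2 Local Identification

*Proof of Theorem 2.1.*

**Step 1: a family with rational moments.** Let $\nu$ be the product measure with all means equal to $\mu$. Put $Z_r=(x_r-\mu)/\sqrt{1-\mu^2}$ and $Z_S=\prod_{r\in S}Z_r$. These products are orthonormal under $\nu$ and vanish nowhere. They satisfy

$$Z_r^2=1+sZ_r,\qquad s=-2\mu/\sqrt{1-\mu^2}.$$

Define $\partial_rZ_S=Z_{S\setminus r}$ for $r\in S$, and $\partial_rZ_S=0$ otherwise. Then $f(x^r)-f(x)=(s-2Z_r)\partial_rf$, and $s-2Z_r$ never vanishes. The tables of the window therefore correspond linearly and bijectively to operators

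$$L'=\sum_{r\in B}(u_r-v_rZ_r)\partial_r,$$

where $u_r,v_r$ depend only on the coordinates in $A_r$. The equation $\mathbf Mc'=0$ becomes

$$\pi(L'Z_T)=0,\qquad T\subset B.\tag{8}$$

Let $r^-$ be the parent of $r$ in the tree, and consider

$$L=\sum_{r\neq o}\varepsilon_rZ_{r^-}\partial_r-\sum_r\gamma_rZ_r\partial_r.$$

Under $L$, site $r$ is resampled at rate $\gamma_r$, and the new $Z_r$ has mean $\varepsilon_rZ_{r^-}/\gamma_r$. For $\gamma_r$ near $1$ and $\varepsilon_r,s$ near $0$, this is a dynamics of the form (2) with rates near $1/2$.

The moments $m_S=\pi(Z_S)$ satisfy $m_\emptyset=1$ and

$$\gamma(S)m_S=\sum_{r\in S\setminus o}\varepsilon_r\,\pi(Z_{S\setminus r}Z_{r^-}).$$

We expand this recursion as in the duality between voter models and coalescing walks (Liggett, 1985). A *step* from $S$ removes some $r\in S\setminus o$ and does one of the following:

- if $r^-\notin S$, it adds $r^-$, with weight $\varepsilon_r$ (a move);
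- if $r^-\in S$, it keeps $r^-$, with weight $s\varepsilon_r$ (a merge);
- if $r^-\in S$, it removes $r^-$, with weight $\varepsilon_r$ (an annihilation).

Each step lowers the sum of the depths, so the expansion is finite:

$$m_S=\sum_{S=S_0\to\cdots\to S_j=\emptyset}\frac{\text{product of step weights}}{\gamma(S_0)\cdots\gamma(S_{j-1})}.\tag{9}$$

We use (9) to define $m_S$ for all real parameters with nonzero denominators.

**Step 2: choice of a singular point.** Apply Lemma A.2 with

$$a=3e+2,\qquad b=5e+5,\qquad k=48e+24,$$

and with $N>C_4+10e+5$ large enough for the lemma. Set $K(e)=2N$.

Call the first $N$ vertices after $o$ on $P$ *main*, and the last $N$ the *tail*. Let $O=(\bigcup_{r\in B}A_r)\setminus B$. The tail, $B\setminus P$ and $O$ together have at most $aN$ vertices, which we call *extra*. All other nonroot vertices are *hidden*.

Assign the main weights $g_r$ in increasing order along the path. Assign extra weights to the extra vertices in an order that increases with depth. Give the hidden vertices positive real weights that, together with $1$, are linearly independent over $\mathbb Q$. We can do this so that $g_r>g_{r^-}$ whenever $r^-\ne o$, since these inequalities define a nonempty open set of hidden weights. Finally, put

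$$g_o=-\Gamma,\qquad\Gamma=g(B\setminus o)-\Gamma_0>5Q(2e+1).\tag{10}$$

Call a nonempty set $R$ *resonant* if $g(R)=0$. Such a set contains $o$ and no hidden vertex. It therefore has the form

$$R=(B\setminus H)\cup A,\qquad H\subset B\setminus o,\quad A\subset O,\quad g(H)=\Gamma_0+g(A).\tag{11}$$

Call it *regular* if $|A|\le e$ and $H$ has at most one extra vertex. Apply Lemma A.2(iii) to $y=\Gamma_0+g(A)$, and to $y-g_i$ for each extra $i\in B$. We obtain:

(S) For each $A\subset O$ with $|A|\le e$, the indicators of the sets $H$ arising from regular resonant sets span $\mathbb R^{B\setminus o}$.

Every step strictly lowers $g(S\setminus o)$, while $g(R\setminus o)=\Gamma$ for every resonant $R$. Each sequence in (9) thus visits at most one resonant set. In particular, $\gamma(R)m_R$ has a finite value $F_R$ at $\gamma=g$, and $F_R$ is a polynomial in $(\varepsilon_r)$ and $s$.

Take $\gamma_o=g_o+z$ and $\gamma_r=g_r$ for $r\neq o$. All denominators are nonzero for small $z\ne0$, and

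$$\lim_{z\to0}z\,m_S=\sum_{R\text{ resonant}}\tau_{S,R}F_R.\tag{12}$$

Here $\tau_{S,R}$ is the sum in (9) over sequences from $S$ to $R$, evaluated at $\gamma=g$. It is a polynomial in $(\varepsilon_r)$ with constant term $1$ if $S=R$ and $0$ otherwise.

For $T\subset B$, the function $L'Z_T$ involves only $Z_S$ with

$$S\subset B\cup O,\qquad|S\cap O|\le e,\qquad|S\,\triangle\,T|\le e+1.\tag{13}$$

Such an $S$ has at most $2e$ vertices off $P$, and no step increases this number. Call a resonant set *relevant* if it has at most $2e$ vertices off $P$. Only relevant sets can occur in (12) for these $S$, and all regular sets are relevant. For a relevant set, (11) gives $|H|\le C_4+10e<N$. Every relevant set therefore contains a tail vertex.

**Step 3: the order of the residues.** Let $R$ be relevant and let $r$ be main. If $\varepsilon_r=0$, the subtree rooted at $r$ evolves independently of the other vertices. So $m_R=m_{R_1}m_{R_2}$ as rational functions, where $R_2$ is the part of $R$ in that subtree.

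The set $R_2$ is nonempty, so $g(R_1\setminus o)<\Gamma$ and $m_{R_1}$ is finite at $g$. The moment $m_{R_2}$ involves only positive rates and is finite too. Hence $F_R=0$ when $\varepsilon_r=0$, and $F_R$ is divisible by $\prod_{r\text{ main}}\varepsilon_r$.

From now on, set $\varepsilon_r=\varepsilon$ for main $r$ and $\varepsilon_r=\delta$ for the other nonroot vertices. Then $F_R/\varepsilon^N$ tends to a polynomial $f_R(\delta,s)$ as $\varepsilon\to0$.

We claim that $f_R\not\equiv0$. Consider the coefficient of $s^{|R|-2}$ in $F_R$. A contributing sequence has $|R|-2$ merges and hence exactly one annihilation. This must be its last step, so $o$ is present until the end. Every intermediate set $S_i$ then has $g(S_i)<0$. All contributing sequences of a given length therefore have the same sign, and they cannot cancel.

One such sequence processes the nonroot vertices of the smallest subtree containing $R$ in order of decreasing depth. It moves or merges at every step except the last. Since $R$ meets the tail, this sequence uses each main vertex exactly once, which proves the claim.

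Fix $s$ arbitrarily close to zero such that $f_R(\cdot,s)\not\equiv0$ for every regular $R$.

**Step 4: isolation of the poles.** Fix a regular $R$ and a set $T\subset B$ with $|T\,\triangle\,(R\cap B)|\le e+1$. Let $S$ satisfy (13). We show that $\tau_{S,R'}$ vanishes at $\varepsilon=0$ for every resonant $R'\ne R$.

Suppose that $R'$ is reached from $S$ without any step from a main vertex. The sets $S$ and $R$ differ in at most $2e+2$ main vertices. At most $2e$ steps enter $P$ from outside, and each changes at most one main vertex. Steps from the tail can change only the last main vertex. Thus $R$ and $R'$ differ in at most $4e+3$ main vertices.

They also differ in at most $4e$ vertices off $P$, and $R$ omits at most one tail vertex. Hence $|R'\setminus R|\le8e+4$. The sets $R\setminus R'$ and $R'\setminus R$ have equal weight, and the weights of their elements lie in $(Q,5Q)$. So $|R\,\triangle\,R'|\le6(8e+4)=k$, and Lemma A.2(i) gives $R'=R$.

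Now suppose, for a contradiction, that (8) has a solution space of dimension at least two for all $(\gamma,\varepsilon,\delta)$ near $(\mathbf 1,0,0)$. This means that certain minors vanish on an open set. They are rational functions, so the same holds wherever the denominators in (9) are nonzero.

Take limits in the order $z\to0$, $\varepsilon\to0$, $\delta\to0$. At each stage, pass to a convergent subsequence of two-dimensional solution spaces, using compactness of the Grassmannian. Let $\Pi$ be the final plane.

For $R$ and $T$ as above, multiply (8) by $z/\{\varepsilon^Nf_R(\delta,s)\}$ before taking the limits. By (12), Step 3 and the isolation just proved, every $L'\in\Pi$ satisfies

$$\nu(Z_R\,L'Z_T)=0\quad\text{for regular }R\text{ and }|T\,\triangle\,(R\cap B)|\le e+1.\tag{14}$$

If $|T|\le e+1$, the sets $S$ occurring in $L'Z_T$ have at most $2e+1$ elements. By (10), they cannot reach a resonant set. Their moments therefore tend to $\nu(Z_S)$ without rescaling, so

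$$\nu(L'Z_T)=0\quad\text{for }|T|\le e+1.\tag{15}$$

**Step 5: solution of the limiting equations.** Expand $L'=\sum_AZ_AL^A$ over $A\subset O$ with $|A|\le e$. Here

$$L^A=\sum_{r\in B}(u_r^A-v_r^AZ_r)\partial_r,$$

and $u_r^A,v_r^A$ are polynomials of degree at most $e$ in the coordinates $B\setminus r$. Put

$$w_r^A=Z_ru_r^A+v_r^A,\qquad U^A=\sum_{r\in B}Z_ru_r^A=\sum_{r\in B}Z_r\partial_rw_r^A.$$

Let $R_0\subset B$ and let $f$ depend only on the coordinates in $B$. Integrate the $r$-th term of $\nu(Z_{R_0}L^Af)$ over $x_r$. The result is $\nu(Z_{R_0}Z_ru_r^Af)$ if $r\notin R_0$, and $-\nu(Z_{R_0}v_r^Af)$ if $r\in R_0$. Therefore

$$\nu(Z_{R_0}L^Af)=\nu\Big(Z_{R_0}\Big\{U^A-\sum_{r\in R_0}w_r^A\Big\}f\Big).\tag{16}$$

For $R=(B\setminus H)\cup A$, the left side of (14) equals $\nu(Z_{B\setminus H}L^AZ_T)$. The expression in braces in (16) has degree at most $e+1$. Its product with $Z_{R_0}$ thus involves only $Z_T$ with $|T\,\triangle\,R_0|\le e+1$. By (14) this product is zero. Since $Z_{R_0}$ vanishes nowhere,

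$$U^A=\sum_{r\in B\setminus H}w_r^A\quad\text{for every regular }R.$$

In the same way, (15) gives $U^\emptyset=0$.

Fix $A$ and $x$. The sum $\sum_{r\in H}w_r^A(x)$ is constant over the family in (S), and so is the nonzero number $g(H)$. By (S), there is a function $\psi^A$ with

$$w_r^A=g_r\psi^A\quad(r\in B\setminus o),\qquad U^A=w_o^A+\{\Gamma-g(A)\}\psi^A.\tag{17}$$

It has degree at most $e+1$. Write $\psi^A=\sum_S\psi_S^AZ_S$.

If $A\ne\emptyset$, then $w_o^A=0$, because $A_o\subset B$. Comparing the two expressions for $U^A$ gives

$$\{g(S\setminus o)+g(A)-\Gamma\}\psi^A_S=0.$$

By (10), the factor in braces is negative for $|S|\le e+1$. Hence $\psi^A=0$ and $L^A=0$.

If $A=\emptyset$, then $U^\emptyset=0$ and (17) give $w_o^\emptyset=g_o\psi^\emptyset$. Consequently $0=U^\emptyset=\sum_Sg(S)\psi_S^\emptyset Z_S$. No set of size at most $e+1$ is resonant, so $\psi^\emptyset$ is constant.

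Every element of $\Pi$ is thus a multiple of $\sum_{r\in B}g_rZ_r\partial_r$. This contradicts $\dim\Pi=2$. □

### A.3 Network Recovery

Call a window *complete at $o$* if $B=P\cup A_o$ for a directed path $P$ of $G$ with $K$ edges starting at $o$, and if $\mathrm{pa}(t)\subset A_t$ and $|A_t|\le2d$ for all $t\in B$. Its *radius* is the largest distance from $o$ to a vertex of $B\cup\bigcup_tA_t$. Let $c$ denote the vector of true tables in the window.

**Lemma A.3.** *Assume (A1) and (A2). For all $\rho$ and $\eta'>0$ there is $\kappa(\rho,\eta')>0$, independent of $p$, $G$ and $o$, with the following property. With probability at least $1-\eta'$, every window that is complete at $o$ and has radius at most $\rho$ satisfies*

$$\|\mathbf Mc'\|\ge\kappa(\rho,\eta')\min_{\chi\in\mathbb R}\|c'-\chi c\|\quad\text{for all }c'.\tag{18}$$

*Proof.* The number of such windows is bounded, so it suffices to treat one. Let $V_0$ be the set of vertices reachable from $o$ in at most $\ell\rho$ directed steps. It has bounded size, and by (A1) it contains all vertices of the window. Extend $P$ to a spanning out-tree of $V_0$ within $G$.

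Condition on the parameters outside $V_0$, and put $\Omega=\prod_{r\in V_0}\Omega_r$. Let $\Psi$ be the sum of squares of all minors of $\mathbf M$ whose order is one less than the number of columns. Since $\mathbf Mc=0$, the number $\Psi$ is the product of the eigenvalues of $\mathbf M^\top\mathbf M$ on $c^\perp$. These eigenvalues are bounded above. It therefore suffices to bound $\Psi$ from below with probability close to one.

Let $\vartheta^*$ be the dynamics from Theorem 2.1 with $e=2d$, in which all influences on $V_0$ other than the tree edges are switched off. It is an interior point of $\Omega$ in both models. At $\vartheta^*$ the taxa in $V_0$ evolve autonomously. So $\Psi(\vartheta^*)>0$, and this value does not depend on the rest of the network.

Up to relabeling, there are finitely many possibilities for the tree, the window and the parent sets of $V_0$. Fix one of them. We claim that

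$$\sup\mathrm{Leb}\{\vartheta\in\Omega:\Psi(\vartheta)\le\epsilon\}\to0\quad\text{as }\epsilon\to0,\tag{19}$$

where the supremum is over all surrounding networks and their parameters.

Otherwise there are functions $\Psi_i$ for which $\mathrm{Leb}\{\Psi_i\le1/i\}$ stays bounded away from zero. By Lemma A.1(b) and Montel's theorem, a subsequence converges uniformly on $\Omega$ to a function that is real analytic in the interior. The limit is positive at $\vartheta^*$, and the interior is connected. Its zero set is therefore null, so the measures of its sublevel sets tend to zero. This is a contradiction.

The lemma follows from (19), because the conditional density of the parameters in $V_0$ is at most $C_1^{|V_0|}$. □

*Proof of Theorem 2.2.* By (A1), $G$ is strongly connected. For $p\ge p_0$, each vertex is thus the start of a directed path with $K$ edges and the end of another.

By Hoeffding's inequality and a union bound, with probability at least $1-1/p$ all sample moments of order at most $\bar K+d$ are within $C(\log p/n)^{1/2}$ of their expectations. We work on this event. For large $C_3$, every window and table in Step 1 of the algorithm satisfies $\|(\widehat{\mathbf M}-\mathbf M)c'\|_\infty\le\lambda$. In particular, $\mathrm{pa}(r)$ is admissible for every $r$.

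**Choice of scales.** Fix $\eta'>0$ and put $J=\bar K(d+1)$. For $t\in\mathrm{pa}(r)$, the set $\{I_{rt}=0\}$ is null in $\Omega_r$. By (A2), there is $\iota\in(0,1)$ such that

$$\min_{t\in\mathrm{pa}(r)}I_{rt}\ge\iota\tag{20}$$

with probability at least $1-\eta'/2$.

Take $\omega$ from Lemma A.1(a) with $w=J$, and set $\rho_0=K+1$. For $j=0,\ldots,J$, put

$$\kappa_j=\kappa\Big(\rho_j+1,\frac{\eta'}{2(J+1)}\Big),$$

and choose $\rho_{j+1}>\rho_j$ so that $\omega(\rho_{j+1}-\rho_j)\le\epsilon_0\iota\kappa_j$. Here $\epsilon_0$ is a small constant depending only on $d$ and $C_0$.

Call $r$ *stable* if (20) holds and, for every $j$, (18) holds at $o=r$ with radius $\rho_j+1$ and constant $\kappa_j$. Each taxon is stable with probability at least $1-\eta'$. Take $n/\log p$ so large that $\lambda\le\epsilon_0\iota\min_j\kappa_j$.

**Parent sets.** Let $r$ be stable and let $A$ be admissible for $r$. Choose a directed path $P$ in $G$ with $K$ edges starting at $r$. Apply admissibility to $B^+=P\cup\mathrm{pa}(r)\cup A$, obtaining sets $A_t$ and tables $c'_t$.

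These involve at most $J$ taxa. For some $j\le J$, none of those taxa has distance from $r$ in $(\rho_j,\rho_{j+1}]$. Call them *near* or *far* according to their side of this gap.

Let $B$ be the near part of $B^+$. For $t\in B$, let $\bar A_t$ be the union of $\mathrm{pa}(t)$ and the near part of $A_t$. Then $B=P\cup\bar A_r$. This window is complete at $r$ and has radius at most $\rho_j+1$.

Let $\bar c_t$ be the average of $c'_t$ over the far coordinates under their stationary marginal. Admissibility and Lemma A.1(a) give, for every $T\subset B$,

$$\Big|\mathbb E\Big[X_T\sum_{t\in T}\bar c_t(X)\Big]\Big|\le2\lambda+2\bar KC_2\,\omega(\rho_{j+1}-\rho_j).$$

If $\epsilon_0$ is small enough, (18) yields a scalar $\chi$ with

$$\|\bar c-\chi c\|_\infty<\iota/(4C_2^2).$$

The entries of both $\bar c$ and $c$ lie in $[1/C_2,C_2]$, so $\chi\ge1/(2C_2^2)$.

Suppose that $t\in\mathrm{pa}(r)\setminus A$. Then $\bar c_r$ does not depend on $x_t$, and hence $\chi I_{rt}<\iota/(2C_2^2)$. This contradicts (20). Every admissible set therefore contains $\mathrm{pa}(r)$, and $\widehat{\mathrm{pa}}(r)=\mathrm{pa}(r)$.

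**Interaction strengths.** Let $\mathcal G$ consist of those $r$ for which every taxon within distance $K+1$ is stable. Taking $\eta'=\eta/(d+1)^{K+1}$ gives $\mathrm{pr}(r\in\mathcal G)\ge1-\eta$.

For $r\in\mathcal G$, Step 2 of the algorithm selects the window that it would select from the true graph. This window is complete at the stable vertex $o$, so it satisfies (18) with constant $\kappa_0$. By the definition of $\hat c$ and the identity $\mathbf Mc=0$,

$$\|\mathbf M\hat c\|\le2\|\widehat{\mathbf M}-\mathbf M\|_{\mathrm{op}}\le C\lambda.$$

Thus $\hat c$ is within $C\lambda/\kappa_0$ of $c/\|c\|$ or of its negative. The entries of $c/\|c\|$ are bounded away from zero, and (3) is invariant under scaling. The bound on $|\hat\theta_{rt}-\theta_{rt}|$ follows once $n/\log p$ is large enough. □

*Proof of Theorem 2.3.* By conditioning, we may assume that the estimator is deterministic. Draw the cycle uniformly, and put $j=\lceil p/2\rceil$. The probability that it contains $j$ specified undirected edges is at most $2^j(p-1-j)!/(p-1)!\le2^j/j!$.

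Correct parent sets at $j$ vertices specify at least $j$ edges. A fixed output is therefore correct at $j$ or more vertices with probability at most $2^{p+j}/j!$. The estimator has at most $2^{np}$ possible outputs. A union bound gives the stated bound on the average success probability, and hence for some cycle. The bound tends to zero because $\log_2j!=(p/2)\log_2p-O(p)$. □

### A.4 Multiple Testing

*Proof of Theorem 3.1.* Fix $\eta$, and let $\mathcal G$ be the intersection of the two sets from Theorem 2.2. Then $\mathbb E|V\setminus\mathcal G|\le2\eta p$. Condition on the parameters, which are interior points almost surely. Constants may now depend on $\eta$, but not on the parameters or on $r\in\mathcal G$.

**Linearization.** Consider one population and an edge $t\to r$ of its graph with $r\in\mathcal G$. With probability tending to one, the selected window is the one determined by the true graph. Let $m$ be the vector of nonconstant moments of the taxa in this window.

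By (18), the zero eigenvalue of $\mathbf M^\top\mathbf M$ is simple, with gap at least $\kappa_0^2$. Hence $\hat\theta_{rt}=\varphi(\hat m)$, where $\varphi$ has bounded first and second derivatives in a fixed neighborhood of $m$. The delta method gives

$$\hat\theta_{rt}-\theta_{rt}=\nabla\varphi(m)^\top(\hat m-m)+O_{\mathrm p}(1/n),$$

and $\hat\sigma_{rt}^2$ is consistent for $\sigma_{rt}^2=\nabla\varphi(m)^\top\Sigma\,\nabla\varphi(m)$. Here $\Sigma$ is the covariance matrix of the monomials.

We check that $\sigma^2_{rt}$ is bounded away from zero. The identity $\varphi(m(\vartheta'))=\theta_{rt}(\vartheta')$ holds for nearby parameters $\vartheta'$. Differentiate it in $\vartheta_r$. The derivative of $m$ is bounded by Lemma A.1(b), while the gradient of $\theta_{rt}$ has norm bounded below in both models. Thus $\|\nabla\varphi(m)\|$ is bounded below.

Since all rates lie in $[1/C_2,C_2]$, any configuration of a bounded set of taxa is attained after one unit of time with probability bounded below, from any initial state. The same lower bound holds under $\pi$. Comparison with the uniform distribution then bounds the smallest eigenvalue of $\Sigma$ from below.

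It follows that, uniformly over edges of $E_1\cup E_2$ that point into $\mathcal G$,

$$W_{rt}=\frac{\theta_{rt,1}-\theta_{rt,2}}{\widehat{\mathrm{se}}_{rt}}+\widetilde W_{rt}+o_{\mathrm p}(1).\tag{21}$$

Here $\widetilde W_{rt}$ is a standardized sum of independent bounded variables, each depending on taxa within a bounded distance of $r$. Also, $\widehat{\mathrm{se}}_{rt}\asymp n_1^{-1/2}$ with probability tending to one. The central limit theorem proves (i), since $\eta$ is arbitrary.

**False discoveries.** We follow the empirical distribution argument of Storey et al. (2004). Let $R_0(\tau)$ count the true nulls in $\hat E$ with $|W_{rt}|\ge\tau$.

By Lemma A.1(a), $\mathrm{Cov}(\widetilde W_{rt},\widetilde W_{r't'})\to0$ as the distances between $r$ and $r'$ grow in both graphs. For each fixed distance, only $O(p)$ pairs of edges are closer than that distance in either graph. The bivariate central limit theorem, Chebyshev's inequality and (21) give, for fixed $\tau$,

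$$|R_0(\tau)-q_0\bar\Phi(\tau)|\le4d\,|V\setminus\mathcal G|+o_{\mathrm p}(p).$$

We have used that each vertex has at most $2d$ incoming edges in $\hat E$, and at most $2d$ in $E_1\cup E_2$. Since $\eta$ is arbitrary and both functions are monotone in $\tau$, with $\bar\Phi$ continuous,

$$\sup_{\tau\ge0}|R_0(\tau)-q_0\bar\Phi(\tau)|=o_{\mathrm p}(p).\tag{22}$$

Likewise $|\hat E|=q+o_{\mathrm p}(p)$, where $p\le q\le2dp$.

By (21) and the assumption in (ii), $R(\tau)\ge\zeta p-o_{\mathrm p}(p)$ for every fixed $\tau$. Choose $\tau^*$ with $2d\,\bar\Phi(\tau^*)<\alpha\zeta/2$. Then $\hat\tau\le\tau^*$ with probability tending to one.

The function $R$ is nonincreasing, $\bar\Phi$ is continuous and $\alpha<1$. The definition of $\hat\tau$ therefore gives $|\hat E|\bar\Phi(\hat\tau)=\alpha\max(R(\hat\tau),1)$ whenever $\hat E\neq\emptyset$. By (22),

$$\mathrm{FDP}=\frac{\alpha R_0(\hat\tau)}{|\hat E|\bar\Phi(\hat\tau)}=\frac{\alpha q_0}{q}+o_{\mathrm p}(1).$$

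The statement about $\mathbb E(\mathrm{FDP})$ follows because $0\le\mathrm{FDP}\le1$. □
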